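# Incumbents Who Know Their Worth: Separating Contracts and Bounded Loss in a Bandit Model without Money

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A ***principal*** fills an office in each period with one of several ***agents***. The rewards she receives depend on the incumbent's ***type***, which she does not know. Banks and Sundaram (1990) study this situation as a bandit problem, in which performance in office is her only source of information. In their concluding section they ask what happens if she can offer different contracts to different agents, and whether such contracts can separate the types. We address the adverse selection part of that question; as in their basic model, there is no choice of effort.

Suppose each agent knows his own type and wants only to hold office. There is no money, so a contract can specify only how an agent's prospects depend on his record. Every agent would like to be thought the best. A claim can be checked only by employing the claimant, which is the same costly experiment the principal would have run without asking. It may therefore seem that asking is of little use.

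We show that asking reduces the cost of learning from an unbounded quantity to a constant, and we find the constant. Let there be a fixed number $n\ge2$ of agents. Their mean rewards are independent, with distribution functions $F_i$ and smooth positive densities $f_i$ on a common compact interval. Rewards come from a one-parameter exponential family, with variance $v(\theta)$ at mean $\theta$. All parties discount by $\delta$, and the principal can commit. Her ***loss***, or Bayes regret, is the expected discounted shortfall from always employing the best agent. Put

$$H=\frac1{1-\delta},\qquad G_i=\prod_{j\ne i}F_j,\qquad \Gamma=\sum_{i=1}^n\int v(\theta)f_i(\theta)G_i'(\theta)\,d\theta .$$

Without contracts, the loss is at least $(\Gamma/2-o(1))(\log H)^2$ as $\delta\to1$. This is the discounted form of the classical bound of Lai (1987), who shows it to be sharp for a finite horizon $H$; see Chang and Lai (1987) for discounting.

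Our main result, Theorem 1, is that ***the least loss over all Bayesian incentive compatible mechanisms converges to $\Gamma$***. The limit is attained by fully separating contracts: every type strictly prefers his own contract to all others, and higher types hold office longer in expected discounted terms. For example, with two agents, uniform types on $[0,1]$ and normal rewards of unit variance, $(\log H)^2$ is replaced by $2$.

The contracts are simple. An agent announces a standard of performance, and a higher standard earns a higher initial standing. The principal keeps a running tally of his rewards net of the standard. His standing falls whenever the tally reaches a new low, and drops almost to zero if the tally becomes wildly implausible. The office is then assigned by an index rule.

Two further results show where contracts stop helping. If truth-telling must be optimal for every realization of the rivals' types, the bound $(\Gamma/2-o(1))(\log H)^2$ returns (Theorem 5). And in the original model of Banks and Sundaram, with finitely many types and infinitely many challengers, contracts are worthless if there are two types or if $\delta$ is close to one (Theorem 6).

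The closest work on bandits is that of Kleine Buening, Saha, Dimitrakakis and Xu (2024). Their arms also maximize the number of times they are chosen, and they report contexts which may change adversarially. Their mechanisms eliminate an arm whose rewards fall too far below its reports. Over $T$ periods this makes truth-telling an approximate equilibrium, with error of order $\sqrt T$, and gives regret of order $\sqrt T$ in every exact equilibrium, both up to logarithms. We borrow the elimination test, but it deters only large lies. The constant $\Gamma$ is the price of deterring lies too small to be reliably detected. In Braverman, Mao, Schneider and Weinberg (2019) and Ben Yahmed, Calauzènes and Perchet (2025), arms can keep part of the reward, and the benchmark is the second-best arm.

Among static models without transfers, the closest are Mylovanov and Zapechelnyuk (2017), where the winner's type is later observed exactly and penalties are limited, and Pereyra and Silva (2023), where agents choose among standards for a noisy signal. In our model the evidence, the prize and the penalty all come from the same resource, time in office.

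Section 2 gives the model and states Theorem 1. Section 3 proves the lower bound. Section 4 reduces the construction of a mechanism to $n$ one-agent problems, which Section 5 solves. Section 6 contains the two negative results, and Section 7 lists open questions.

## 2. The basic model

### 2.1 Notation, definitions, and assumptions

The agents are $i=1,\dots,n$, with $n\ge2$ fixed. Agent $i$ privately knows his type $\theta_i\in[a,b]$. Types are independent, and $\theta_i$ has a commonly known density $f_i$ which is positive and $C^2$ on $[a,b]$. Thus $G_i(\theta)$ is the probability that agent $i$ is the best when his type is $\theta$.

In each period $t=0,1,\dots$ the principal employs exactly one agent $A_t$. An agent of type $\theta$ produces independent public rewards with law $P_\theta$. These laws form a nondegenerate natural exponential family, parametrized by the mean, and $[a,b]$ lies in the interior of the range of means. Bernoulli, Poisson, exponential and fixed-variance normal rewards are examples.

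We use three standard properties of such families. The variance $v(\theta)$ is smooth and positive. The derivative in $\theta$ of the log density is $(r-\theta)/v(\theta)$. Finally, sums of rewards satisfy Bernstein's inequality,

$$P_\theta\big(|r_1+\dots+r_s-s\theta|\ge x\big)\le 2\exp\big(-c\min\{x^2/s,\,x\}\big). \tag{1}$$

All three hold uniformly on an interval slightly larger than $[a,b]$.

A ***mechanism*** asks the agents to report their types at the outset. It commits the principal to a measurable, possibly randomized, rule for choosing $A_t$ from the reports and the history. An agent's payoff is his expected discounted time in office.

It is convenient to represent discounting by a random date $N$, independent of everything else, with $P(N\ge t)=\delta^t$. Then $EN=H-1$, and $N/H$ converges in law to a standard exponential variable $\mathcal E$, with all moments bounded. If agent $i$ has type $\theta$ and reports $z$, and the others are truthful, his normalized payoff is

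$$u_i(z,\theta)=P(A_N=i).$$

Write $U_i(\theta)=u_i(\theta,\theta)$. The mechanism is ***incentive compatible*** if $u_i(z,\theta)\le U_i(\theta)$ for all $i,z,\theta$. It is ***strictly separating*** if the inequality is strict whenever $z\ne\theta$. By the revelation principle, richer forms of communication add nothing. The loss under truthful reports is

$$L=H\,E\big[\max_i\theta_i-\theta_{A_N}\big]=H\sum_i\int_a^b\theta\,(G_i-U_i)f_i\,d\theta. \tag{2}$$

Let $L^*(\delta)$ be the infimum of $L$ over incentive compatible mechanisms.

**Theorem 1.** *Under the assumptions above, $\lim_{\delta\to1}L^*(\delta)=\Gamma$. Moreover, for $\delta$ near $1$ there are strictly separating mechanisms, with every $U_i$ strictly increasing, whose loss converges to $\Gamma$.*

Throughout, $c$ and $C$ are positive constants which may change from line to line. They do not depend on $H$, the types or the reports. We write $X\asymp Y$ for $cY\le X\le CY$. A quantity is ***negligible*** if it is uniformly $O(H^{-p})$ for every $p$.

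### 2.2 A likelihood lemma

Fix a mechanism and a report for agent $i$, and let his true type $\theta$ vary. Let $T_i$ be the number of periods before $N$ in which he is employed, and let $M_i$ be the sum of $r-\theta$ over those periods. This is a martingale evaluated at $N$. By Burkholder's inequality, its running maximum in absolute value up to $N$ has $L^p$ norm at most $C_p\sqrt H$, for every $p$.

**Lemma 1.** *Let $X$ be a function of $N$, the other agents' types, the principal's randomization and the history before $N$. Suppose $E_\theta X^2$ is bounded in $\theta$. Then $E_\theta X$ is smooth in $\theta$, and*

$$\partial_\theta E_\theta X=\frac{E_\theta[XM_i]}{v(\theta)},\qquad |\partial_\theta^kE_\theta X|\le C_kH^{k/2}(E_\theta X^2)^{1/2}.$$

**Proof.** The log likelihood has derivative $M_i/v(\theta)$, and $\partial_\theta M_i=-T_i$. By induction, the $k$th derivative of the likelihood, divided by the likelihood, is a linear combination of terms $M_i^jT_i^l$ with $j+2l\le k$. The coefficients are smooth functions of $\theta$. Since $T_i\le N$, each term has $L^2$ norm $O(H^{k/2})$. The Cauchy–Schwarz inequality gives the bounds, and with Fubini's theorem these justify differentiation under the integral. QED

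## 3. A lower bound on the loss

A higher type can receive more time in office only because he produces better evidence. The assignment of the office must therefore respond to noise, even though the reports are true. The following argument prices this requirement with a likelihood-ratio multiplier, of the kind familiar from Holmström (1979).

**Theorem 2.** $\liminf_{\delta\to1}L^*(\delta)\ge\Gamma$.

**Proof.** It suffices to consider a sequence of incentive compatible mechanisms with $H\to\infty$ and $L$ bounded.

*Step 1. The first-order condition.* By Lemma 1, $U_i=\sup_zu_i(z,\cdot)$ is Lipschitz for each $H$. The function $U_i-u_i(z,\cdot)$ is nonnegative and vanishes at $z$. Hence, under truthful reports and for almost every $\theta$,

$$v(\theta)U_i'(\theta)=E[\mathbf 1\{A_N=i\}M_i\mid\theta_i=\theta].$$

Let $k:[a,b]\to[0,2]$ be smooth with $k(a)=k(b)=0$, and put $Y_i=\theta_i+k(\theta_i)M_i/H$. Then

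$$H\,EY_{A_N}=H\,E\theta_{A_N}+\sum_i\int kvf_iU_i'.$$

Since $Y_{A_N}\le\max_iY_i$,

$$L\ \ge\ \sum_i\int kvf_iU_i'\ -\ H\,E\big[\max_iY_i-\max_i\theta_i\big]. \tag{3}$$

*Step 2. The first term in (3) converges to $\sum_i\int kvf_iG_i'$.* Ties have probability zero and $L/H\to0$. So the probability that $A_N$ is not the best agent tends to zero, and $U_i\to G_i$ in $L^1$. Now integrate by parts; the boundary terms vanish.

*Step 3. A bound for two agents.* Condition on all the types, with $\theta_i=\theta$ and $\theta_j=\theta-x/\sqrt H$, where $x>0$. Put

$$X=\big(k(\theta_j)M_j-k(\theta_i)M_i\big)/\sqrt H .$$

Since $EX^4\le C$,

$$E(X-x)^+\le C\min\{1,x^{-3}\}. \tag{4}$$

Let $Z$ be standard normal and independent of $\mathcal E$ and $N$. We claim that, for fixed $\theta$ and $x$, uniformly over the other types,

$$\limsup_{H\to\infty}E(X-x)^+\le E\big(k(\theta)\sqrt{v(\theta)\mathcal E}\,Z-x\big)^+. \tag{5}$$

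The variable $X$ is the value at $N$ of a martingale $(X_t)$ starting at zero. Only one agent is employed at a time. The increments therefore have conditional variance at most $s^2/H$, where $s^2$ is the larger of the values of $k^2v$ at $\theta_i$ and $\theta_j$. Their conditional third absolute moments are $O(H^{-3/2})$.

Let $\phi$ be convex, with its first three derivatives bounded. Given $N$, put $\phi_t(y)=E\phi(y+s\sqrt{(N-t)/H}\,Z)$. Each $\phi_t$ is convex, so Taylor's theorem gives

$$E[\phi_{t+1}(X_{t+1})\mid\text{past}]\le\phi_{t+1}(X_t)+\frac{s^2}{2H}\phi_{t+1}''(X_t)+O(H^{-3/2})=\phi_t(X_t)+O(H^{-3/2}).$$

Summing over $t<N$ and averaging over $N$, we get

$$E\phi(X)\le E\phi\big(s\sqrt{N/H}\,Z\big)+O(H^{-1/2}).$$

Such functions $\phi$ approximate $(\cdot-x)^+$ uniformly, which proves (5).

*Step 4. The second term in (3).* Given the types, $Y_i$ has mean $\theta_i$. Hence

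$$H\,E\big[\max_iY_i-\max_i\theta_i\big]\le H\sum_i\sum_{j\ne i}E\big[\mathbf 1\{i\text{ is best}\}(Y_j-Y_i)^+\big].$$

In the $(i,j)$ term substitute $\theta_j=\theta_i-x/\sqrt H$. Then $(Y_j-Y_i)^+=(X-x)^+/\sqrt H$, and the powers of $H$ cancel. The right side of (5) has integral $k^2v/4$ over $x>0$. By (4) and Fatou's lemma, the upper limit of the sum is at most

$$\sum_i\sum_{j\neq i}\int\frac{k^2v}4f_if_j\prod_{l\ne i,j}F_l=\sum_i\int\frac{k^2}4vf_iG_i'.$$

Thus $\liminf L\ge\sum_i\int(k-k^2/4)vf_iG_i'$. Let $k$ increase to $2$ on $(a,b)$. QED

## 4. Implementing contracts by an index rule

A ***contract*** is a sequence $Q(0)\ge Q(1)\ge\cdots$ in $[0,1]$, where $Q(t)$ is a measurable function of the agent's own first $t$ rewards. We call $Q(t)$ his ***standing***. A ***menu*** is a measurable family of contracts $Q^z$, one for each report $z$. We seek a mechanism in which type $\theta$ obtains exactly $E_\theta Q^z(N)$ from contract $z$.

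For a distribution $\nu$ on $[0,1]$, let $\Phi_\nu(y)=\int(x-y)^+\nu(dx)$. We say $\nu$ is below $\nu'$ in the ***convex order*** if their means are equal and $\Phi_\nu\le\Phi_{\nu'}$. The next lemma is essentially due to Kellerer (1972). We need its conclusion at every point, so we include a proof, using the construction of Chacon and Walsh (1976).

**Lemma 2.** *Let $\nu$ be below $\nu'$ in the convex order. There are distributions $\kappa_y$ on $[0,1]$, one for each $y\in[0,1]$, such that $\kappa_y$ has mean $y$, $\kappa_y$ is stochastically nondecreasing in $y$, and $\int\kappa_y\,\nu(dy)=\nu'$.*

**Proof.** Let $\mathcal K$ be the set of kernels with the first two properties. It is closed under composition. For $\kappa\in\mathcal K$, the Wasserstein distance between $\kappa_y$ and $\kappa_{y'}$ is $|y-y'|$. So $\mathcal K$ is compact under uniform convergence, by the Arzelà–Ascoli theorem.

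Let $l$ be a supporting line of $\Phi_{\nu'}$. The set $\{l>\Phi_\nu\}$ is empty or an open subinterval of $(0,1)$. Consider the kernel that splits each point of this interval between the endpoints, preserving the mean, and fixes all other points. It belongs to $\mathcal K$, and it replaces $\Phi_\nu$ by $\max\{\Phi_\nu,l\}$.

Repeat this operation with supporting lines at a dense sequence of points. The resulting functions increase to $\Phi_{\nu'}$. Any limit point of the composed kernels therefore carries $\nu$ to $\nu'$. QED

**Theorem 3.** *Let each agent $i$ have a menu $Q_i^z$. Suppose that, when $\theta_i\sim F_i$ and rewards have law $P_{\theta_i}$, the variable $Q_i^{\theta_i}(N)$ is below $G_i(\theta_i)$ in the convex order. Then there is a mechanism with*

$$u_i(z,\theta)=E_\theta Q_i^z(N)\qquad\text{for all }i,z,\theta .$$

**Proof.** Let $\kappa^i$ be the kernel of Lemma 2 for agent $i$. At the outset draw independent uniform variables $\omega_i$. Suppose agent $i$ has reported $z$ and served $t$ periods. Define his ***index*** $W_i(t)\in[a,b]$ by letting $G_i(W_i(t))$ be the $\omega_i$-quantile of $\kappa_y^i$ at $y=Q_i^z(t)$. The index is nonincreasing in $t$. In each period employ the agent with the highest current index, breaking ties by name.

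Draw each agent's sequence of rewards in advance, and condition on the resulting sequences of indices. Order the pairs $(j,s)$ by decreasing $W_j(s)$, then by $j$, then by $s$. The rule serves the pairs in this order.

Let $d_j(t)\le\infty$ be the number of pairs $(j,s)$ that precede $(i,t)$. Then $(i,t)$ is served at date $t+\sum_{j\ne i}d_j(t)$, or never if this is infinite. Agent $i$'s normalized payoff is therefore

$$\sum_t(1-\delta)\delta^t\prod_{j\ne i}\delta^{d_j(t)}=P\big((i,N_i)\text{ precedes }(j,N_j)\text{ for all }j\ne i\big),$$

where $N_1,\dots,N_n$ are independent copies of $N$.

Now remove the conditioning. If $j$ is truthful, $G_j(W_j(N_j))$ has the law of $G_j(\theta_j)$, so $W_j(N_j)\sim F_j$. These variables are independent and atomless. Hence

$$u_i(z,\theta)=E_\theta\, G_i(W_i(N_i))=E_\theta Q_i^z(N),$$

because $\kappa^i_y$ has mean $y$. QED

The merging of nonincreasing index sequences appears in Weber's (1992) proof of the Gittins index theorem. The convex order condition is a dynamic counterpart of the reduced-form conditions of Border (1991). Randomizing so that each agent's rivals face an unchanged distribution is a device used by Hartline and Lucier (2010).

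## 5. Existence of asymptotically optimal separating contracts

We may now treat one agent at a time, and we drop the subscript $i$. We first show that any sufficiently regular schedule of payoffs $U$ can be delivered by a separating menu. We then choose $U$ close to $G$ in such a way that Theorem 3 applies.

### 5.1 Tally contracts

Put

$$w_0=H^{-2/(2n+1)},\qquad w_1=H^{-2/5}\le w_0,\qquad\rho(\theta)=\theta-a+w_0 .$$

A family of $C^2$ functions $U$ on $[a,b]$, indexed by $H$, is ***regular*** if

$$U\asymp\rho^{n-1},\qquad U'\asymp\rho^{n-2},\qquad|U''|\le CU'/w_1,\qquad U(b)\le1-cw_1 . \tag{6}$$

In particular $U$ and $U'$ are at least $c/H$, and $U/U'\ge cH^{-2/5}$. Let $\ell=(\log H)^2$ and $q=H^{-2}$.

**Theorem 4.** *Let $U$ be regular. For large $H$ there is a menu with the following properties.*

*i) $E_zQ^z(N)=U(z)$, and $E_\theta Q^z(N)<U(\theta)$ whenever $\theta\ne z$.*

*ii) Either $Q^z(N)=q$ or $U(z)/2\le Q^z(N)\le U(z)+C/\sqrt H$. The first event has negligible probability under $P_z$.*

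*iii) Under $P_z$, the variable $\xi_z=\sqrt H\,(Q^z(N)-U(z))/U'(z)$ has uniformly bounded fourth moment. If $z\to z_0$ as $H\to\infty$, it converges in law to a variable with mean zero and variance $2v(z_0)$.*

**Proof.** Fix the report $z$. Define the ***tally*** and its running minimum by

$$S_t=\sum_{s=1}^t(r_s-z),\qquad m_t=\min_{0\le s\le t}S_s .$$

Let $I_t=1$ if $S_s\ge-\ell\sqrt{\min\{s,H\}}$ for all $s\le t$, and $I_t=0$ otherwise. The contract is

$$Q^z(t)=q+I_t\,(\alpha+\beta m_t), \tag{7}$$

where $\alpha$ and $\beta$ depend on $z$ and are chosen in Step 2. Write $\eta=\theta-z$, $\mu(\theta)=E_\theta m_N$ and $u(\theta)=E_\theta Q^z(N)$. By Burkholder's inequality,

$$\|m_N\|_p\le C_p\big(\sqrt H+H|\eta|\big)\quad\text{under }P_\theta. \tag{8}$$

*Step 1. The expected minimum.* Let $\eta=h/\sqrt H$. Along any sequence on which $(z,h)$ converges, Donsker's theorem shows that $m_N/\sqrt H$ converges in law to the minimum on $[0,\mathcal E]$ of a Brownian motion with drift $h$ and variance rate $v(z)$. It is classical that the negative of this minimum is exponentially distributed. The minimum has mean

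$$\psi(h)=\tfrac12\Big(h-\sqrt{h^2+2v(z)}\Big).$$

By (8) the means converge. Thus $\mu(z+h/\sqrt H)/\sqrt H-\psi(h)\to0$ uniformly in $z$ and in bounded $h$. By Lemma 1 and (8), the third derivative of this difference in $h$ is bounded on such sets. Its first two derivatives therefore also tend to zero uniformly.

Since $\psi'(0)=1/2$ and $\psi''<0$, we obtain

$$\mu(z)=O(\sqrt H),\qquad\mu'(z)=\big(\tfrac12+o(1)\big)H,\qquad\mu''(\theta)\le-cH^{3/2}\ \text{ if }|\eta|\le H^{-1/2}. \tag{9}$$

We also have

$$\mu(\theta)\le\mu(z)+\mu'(z)\eta-cH|\eta|\qquad\text{if }|\eta|\ge H^{-1/2}. \tag{10}$$

To see this, note that $m_N\le\min\{0,S_N\}$, so $\mu(\theta)\le\min\{0,(H-1)\eta\}$. With (9), this gives (10) when $|h|$ exceeds a large constant. For the remaining $|h|\ge1$, use the uniform convergence and the strict concavity of $\psi$.

*Step 2. The choice of $\alpha$ and $\beta$.* Suppose $|\eta|\le H^{-1/2}$. The event $N>H\ell/2$ has negligible probability. For $s\le H\ell/2$ we have

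$$|E_\theta S_s|\le(\ell/2)\sqrt{\min\{s,H\}}.$$

By (1), the inequality defining $I_t$ fails at such an $s$ with probability at most $2e^{-c\ell}$. Hence $P_\theta(I_N=0)$ is negligible. By Lemma 1, (8) and Hölder's inequality, $E_\theta[1-I_N]$ and $E_\theta[(1-I_N)m_N]$ are negligible on this range, together with their first two derivatives.

Choose $\alpha$ and $\beta$ to solve the two linear equations

$$u(z)=U(z),\qquad u'(z)=U'(z). \tag{11}$$

By (9), the determinant is $(\frac12+o(1))H$. The solution is measurable in $z$ and satisfies

$$\beta=(2+o(1))\,U'(z)/H,\qquad\alpha=U(z)+O\big(U'(z)/\sqrt H\big). \tag{12}$$

When $I_t=1$ we have $-\ell\sqrt H\le m_t\le0$. By (6) and (12), in that case

$$U(z)/2\le\alpha+\beta m_t<Q^z(t)\le U(z)+C/\sqrt H<1 .$$

So (7) takes values in $[0,1]$ and is nonincreasing in $t$, and (ii) holds.

Put $\Lambda(\theta)=q+\alpha+\beta\mu(\theta)$. For $|\eta|\le H^{-1/2}$, the difference $u-\Lambda$ and its first two derivatives are negligible. In particular, on $I_N=1$ the variable $Q^z(N)-U(z)$ differs negligibly from $\beta(m_N-\mu(z))$. On $I_N=0$ we have $|\xi_z|\le CH^{3/2}$. At $h=0$ the Brownian minimum has variance $v(z)/2$. Together with (8) and (12), these facts prove (iii).

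*Step 3. $u(\theta)<U(\theta)$ for $\theta\neq z$.* Let $\eta_0=H^{-9/20}$. By (6), $U'(\theta)/U'(z)\to1$ uniformly for $|\eta|\le\eta_0$. There are four cases.

(a) *$0<|\eta|\le H^{-1/2}$.* By (9) and (12), $u''\le-c\sqrt H\,U'(z)$, whereas $|U''|\le CH^{2/5}U'(z)$. Thus $U-u$ is strictly convex on this range. By (11), its value and slope vanish at $z$.

(b) *$H^{-1/2}<|\eta|\le\eta_0$.* We have

$$u(\theta)\le q+E_\theta(\alpha+\beta m_N)^+=\Lambda(\theta)+E_\theta(\alpha+\beta m_N)^- .$$

By (8) and (12), $\|\beta m_N/\alpha\|_p\le C_pH^{-1/20}$ for every $p$, so the last term is negligible. Then (10), (11) and (12) give

$$u(\theta)\le U(z)+U'(z)\eta-cU'(z)|\eta| .$$

This is less than $U(\theta)=U(z)+(1+o(1))U'(z)\eta$.

(c) *$\eta>\eta_0$.* Here

$$u(\theta)\le q+\alpha\le U(z)+CU'(z)/\sqrt H<U(z+\eta_0)<U(\theta).$$

(d) *$\eta<-\eta_0$.* Let $s=\lceil4\ell^2/\eta^2\rceil$, which is at most $H$. If $I_s=1$, then $S_s$ exceeds its mean by at least $\ell\sqrt s$. By (1), this has negligible probability. Also $P(N<s)\le s/H$. Therefore

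$$u(\theta)\le q+CU(z)\ell^2/(H\eta^2),$$

and (6) gives

$$\frac{u(\theta)}{U(\theta)}\le o(1)+\frac{C\ell^2}H\cdot\frac{(1+|\eta|/w_0)^{n-1}}{\eta^2}.$$

The last fraction is a sum of $n$ terms, each a positive multiple of a power of $|\eta|$. Each term is largest at an endpoint of $[\eta_0,b-a]$. So the fraction is

$$O\big(H^{9/10}+H^{(2n-2)/(2n+1)}\big)=o(H/\ell^2).$$

Thus $u(\theta)/U(\theta)\to0$ uniformly. QED

The logic of the contract is visible in the limit. Measure payoffs in units of $U'/\sqrt H$. An agent who overstates his type by $h/\sqrt H$ gains $h$ in initial standing. His tally now drifts downward, and contributes $2\psi(-h)$ on average. The total is $-\sqrt{h^2+2v}$, which is largest at $h=0$. The factor $2$ in (12) is the same as the optimal multiplier in Theorem 2.

### 5.2 Proof of Theorem 1

We cannot take $U=G$, since adding noise would then violate the convex order condition. We flatten $G$ just enough to make room for the noise. We also give the lowest types a little extra time in office, so that they have something to lose by lying.

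*Step 1. The schedule.* Fix $\varepsilon>0$, and choose smooth functions $d$, $\varphi$ and $\zeta$ as follows:

- $vfG'+2\varepsilon\le d\le vfG'+3\varepsilon$ on $[a,b]$;
- $\varphi\ge0$ on $[0,\infty)$, with $\varphi(x)=x+x^2$ on $[0,1]$ and $\varphi=0$ on $[2,\infty)$;
- $0\le\zeta\le1$, with $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$.

Let $x_0=(\theta-a)/w_0$ and $x_1=(b-\theta)/w_1$. For a small constant $\gamma>0$, put

$$D=\frac dH\,\zeta(x_0)\zeta(x_1)+\gamma w_0^n\varphi(x_0)+\gamma w_1^2\varphi(x_1),\qquad U=G+\frac{D'}f . \tag{13}$$

Since $D(a)=D(b)=0$, the variables $U(\theta)$ and $G(\theta)$ have the same mean.

*Claim 1. For small $\gamma$ and large $H$, the schedule $U$ is regular and $vfU'+\varepsilon\le d$. Moreover $U\ge G$ where $x_0\le1$, and $U\le G$ where $x_1\le1$.*

We have $G\asymp(\theta-a)^{n-1}$, $G'\asymp(\theta-a)^{n-2}$ and $|G''|\le C\rho^{n-3}$. Also

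$$Hw_0^n\to\infty,\qquad Hw_1^2\to\infty. \tag{14}$$

By (14), near either endpoint the first term of $D$ and its derivatives contribute only to the error terms below. Where $x_0\le2$,

$$U=G+\gamma w_0^{n-1}\frac{\varphi'(x_0)+o(1)}f,\qquad U'=G'+\gamma w_0^{n-2}\frac{\varphi''(x_0)+o(1)}f,\qquad U''=O(w_0^{n-3}).$$

Where $x_1\le2$,

$$U=G-\gamma w_1\frac{\varphi'(x_1)+o(1)}f,\qquad U'=G'+\gamma\frac{\varphi''(x_1)+o(1)}f,\qquad U''=O(1/w_1).$$

Elsewhere $U-G$ and its first two derivatives are $O(1/H)$.

On $[0,1]$ we have $\varphi'\ge1$ and $\varphi''=2$. This gives the two sign assertions, the bound on $U(b)$, and the other conditions in (6) where $x_0\le1$. On the rest of $[a,b]$, for small $\gamma$, the corrections to $G$ and $G'$ are at most $G/2$ and $G'/2$ in absolute value. This gives (6) there too. Finally, $vf(U'-G')\le\varepsilon$ for small $\gamma$ and large $H$. This proves Claim 1.

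*Step 2. The effect of the noise.* Take the menu of Theorem 4. Let $\theta\sim F$, and let $Q=Q^\theta(N)$ with rewards drawn from $P_\theta$. Define

$$e(y)=E(Q-y)^+-E(U(\theta)-y)^+,\qquad J(y)=E(G(\theta)-y)^+-E(U(\theta)-y)^+ .$$

The variables $Q$, $U(\theta)$ and $G(\theta)$ have the same mean. The hypothesis of Theorem 3 is therefore that $e\le J$ on $[0,1]$.

*Claim 2. We have $e(y)\le C/H$ for all $y$. Uniformly in $\theta_0\in[a,b]$,*

$$He(U(\theta_0))\le v(\theta_0)f(\theta_0)U'(\theta_0)+o(1).$$

For a variable $\xi$ with mean zero, put $K_\xi(x)=E(x+\xi)^+-x^+$. This function is nonnegative and 1-Lipschitz, and its integral is $E\xi^2/2$. A bound on $E\xi^4$ gives $K_\xi(x)\le C\min\{1,|x|^{-3}\}$.

Let $\theta_0$ minimize $|U(\theta_0)-y|$, and substitute $\theta=\theta_0+x/\sqrt H$. Then

$$He(y)=\int f(\theta)U'(\theta)\,K_{\xi_\theta}\!\left(\frac{\sqrt H\,(U(\theta)-y)}{U'(\theta)}\right)dx, \tag{15}$$

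where the integral is over those $x$ for which $\theta\in[a,b]$.

On the half of the segment between $\theta_0$ and $\theta$ that is nearer to $\theta$, we have $\rho\ge\rho(\theta)/2$. Hence (6) gives

$$|U(\theta)-y|\ge|U(\theta)-U(\theta_0)|\ge cU'(\theta)|\theta-\theta_0| .$$

The integrand in (15) is thus at most $C\min\{1,|x|^{-3}\}$, which proves the first assertion.

For the second, let $y=U(\theta_0)$ and take any sequence of points $\theta_0$ as $H\to\infty$. Pass to a subsequence on which $\theta_0$ and $U'(\theta_0)$ converge. For fixed $x$, the argument of $K_{\xi_\theta}$ tends to $x$, by (6). Theorem 4(iii) and Fatou's lemma then bound the upper limit of (15) by the limit of $vfU'$ at $\theta_0$. This proves Claim 2.

*Step 3. For large $H$, $e\le J$.* Put $y_0=U(a)/2$ and $y_1=(1+U(b))/2$. For $y\le U(a)$, equality of the means gives

$$J(y)=E(y-G(\theta))^+\ge cy^{n/(n-1)}. \tag{16}$$

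For $y\ge U(b)$,

$$J(y)=E(G(\theta)-y)^+\ge c(1-y)^2. \tag{17}$$

Also $J'(y)=P(U(\theta)>y)-P(G(\theta)>y)$. We consider five ranges of $y$.

(a) *$y=U(\theta_0)$ with $a+w_0\le\theta_0\le b-w_1$.* Since $U$ is increasing,

$$J(y)\ge\int_{\theta_0}^b(G-U)f=D(\theta_0)\ge d(\theta_0)/H .$$

By Claims 1 and 2, this is at least $e(y)$.

(b) *$y_0\le y\le U(a+w_0)$.* By Claim 1, $U(\theta)\le y$ implies $G(\theta)\le y$, so $J$ is nondecreasing here. By (16), $J(y)\ge J(y_0)\ge cw_0^n$. By (14), this exceeds $C/H\ge e(y)$.

(c) *$U(b-w_1)\le y\le y_1$.* By Claim 1, $U(\theta)>y$ implies $G(\theta)>y$, so $J$ is nonincreasing here. By (17), $J(y)\ge J(y_1)\ge cw_1^2$, which again exceeds $C/H$.

(d) *$y>y_1$.* By Theorem 4(ii), $Q<y_1$, so $e(y)=0$.

(e) *$y<y_0$.* By Theorem 4(ii) and equality of the means,

$$e(y)=E(y-Q)^+=(y-q)^+P(Q=q).$$

This is zero for $y\le q$. For $y>q=H^{-2}$ it is below the bound in (16), because $P(Q=q)$ is negligible.

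*Step 4. The loss.* Carry out this construction for each agent. Theorems 3 and 4 give a strictly separating mechanism whose payoffs are the strictly increasing functions $U_i$. By (2), (13) and an integration by parts,

$$L=H\sum_i\int D_i\le\sum_i\int d_i+O\big(Hw_0^{n+1}+Hw_1^3\big)\le\Gamma+3n(b-a)\varepsilon+o(1).$$

Here we used $Hw_0^{n+1}=H^{-1/(2n+1)}$ and $Hw_1^3=H^{-1/5}$. Let $\varepsilon$ tend to zero sufficiently slowly as $H\to\infty$. Together with Theorem 2, this proves Theorem 1. QED

The standing (7) is nondecreasing in each reward, and an agent's discounted time in office is nondecreasing in his own indices. Hence no agent could gain by secretly destroying output, whatever he has reported.

## 6. When does separation fail to help?

### 6.1 Ex post incentives

In Theorem 1, a mediocre agent tells the truth because he may turn out to be the best of the $n$. This motive disappears if he knows that a rival is better.

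Call a mechanism ***ex post incentive compatible*** if truthful reporting of one's own type is optimal against truthful rivals at every profile of types. Dominant strategy mechanisms have this property, and so does every strategy that ignores the reports. We adapt the change of measure argument of Lai and Robbins (1985) and Lai (1987), in the form given by Garivier, Ménard and Stoltz (2019).

**Theorem 5.** *In the model of Section 2, every family of ex post incentive compatible mechanisms satisfies $\liminf_{\delta\to1}L/(\log H)^2\ge\Gamma/2$.*

**Proof.** Put $\lambda=\log H$. We may assume $L\le C\lambda^2$. Fix an agent $j$ and a small $\varepsilon>0$. Let $y$ be the highest of the other types; its distribution function is $G_j$. Restrict attention to

$$y\in[a+\varepsilon,\,b-\varepsilon],\qquad\Delta\in[\lambda^3/\sqrt H,\ 1/\lambda].$$

Consider two types for $j$, namely $\theta^-=y-\Delta$ and $\theta^+=y+\varepsilon\Delta$. Hold the other types fixed and suppose $j$ reports $\theta^+$. Let $p$ be the probability that $A_N\ne j$ when his type is $\theta^+$. Let $x$ be the probability that $A_N=j$ when his type is $\theta^-$.

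*Step 1. The probability $p$ is usually small.* The loss at the profile with $\theta_j=\theta^+$ is at least $H\varepsilon\Delta p$. Integrating over such profiles gives

$$\iint H\Delta^2p\ \frac{d\Delta}\Delta\,dF_{-j}\le C\lambda^2 .$$

Thus $H\Delta^2p\le\lambda^3$ outside a set $B$ whose measure under $(d\Delta/\Delta)\,dF_{-j}$ is $O(1/\lambda)$. Off $B$,

$$\log(1/p)\ge\Xi:=\log(H\Delta^2/\lambda^3),$$

and $3\log\lambda\le\Xi\le\lambda$.

*Step 2. A liar is employed often.* Under $\theta^-$ we have $ET_j=\delta Hx$. The relative entropy of $P_{\theta^-}$ with respect to $P_{\theta^+}$ is

$$\mathrm{kl}=(1+o(1))\,\frac{(1+\varepsilon)^2\Delta^2}{2v(y)}.$$

The reports are the same under both types. So the relative entropy between the two laws of $N$ and the history before $N$, including the principal's randomization, is $\delta Hx\cdot\mathrm{kl}$. The data processing inequality, applied to the event $A_N\ne j$, gives

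$$Hx\cdot\mathrm{kl}\ge(1-x)\log(1/p)-\log2 .$$

Off $B$, therefore, $x\ge(\Xi-\log2)/(H\cdot\mathrm{kl}+\Xi)$. Since $\Xi\to\infty$ and $\Xi=o(H\cdot\mathrm{kl})$ uniformly,

$$Hx\ge(1-o(1))\,\frac{2v(y)\,\Xi}{(1+\varepsilon)^2\Delta^2}.$$

*Step 3. The loss.* By ex post incentive compatibility, a truthful type $\theta^-$ is employed at date $N$ with probability at least $x$. The loss from employing him at this profile is then at least $H\Delta x$.

We have $\int\Xi\,d\Delta/\Delta=(\frac14+o(1))\lambda^2$, and deleting $B$ changes the double integral of $\Xi$ by $O(1)$. Integrating against $f_j(y-\Delta)\,d\Delta\,dF_{-j}$ and summing over $j$,

$$L\ge\frac{(1-o(1))\lambda^2}{2(1+\varepsilon)^2}\sum_j\int_{a+\varepsilon}^{b-\varepsilon}vf_jG_j' .$$

Let $\varepsilon\to0$. QED

### 6.2 An unlimited supply of challengers

Now consider the basic model of Banks and Sundaram (1990). There are infinitely many agents and $K\ge2$ types, with bounded rewards and means $R_1>\dots>R_K$. Types are drawn independently from a known distribution $\pi$ with full support. Let $g$ be $(1-\delta)$ times the principal's optimal value without reports. Mechanisms and incentive compatibility are defined as before.

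**Theorem 6.** *If $g\ge R_2$, no incentive compatible mechanism improves on the optimal strategy without reports. The condition holds for every $\delta$ if $K=2$, and for all $\delta$ sufficiently near $1$ in general.*

**Proof.** For a single agent with type drawn from $\pi$ and mean reward $R$, every stopping time $\tau$ satisfies

$$E\sum_{t<\tau}\delta^t(R-g)\le0. \tag{18}$$

Otherwise, applying $\tau$ to one challenger after another would earn more than $g$ per period.

Suppose agent $i$ reports type $1$ whatever his type. Condition on the other agents' types and reward sequences, and on the principal's randomization. Agent $i$'s $(t+1)$st period in office occurs at date $t+d_t$, where $d_t\le\infty$ is nondecreasing in $t$ and determined by his first $t$ rewards.

As in Weber (1992), such delays cannot help. For $0<s<1$, the time $\tau_s=\inf\{t:\delta^{d_t}\le s\}$ is a stopping time, and

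$$\delta^{d_t}=\int_0^1\mathbf 1\{t<\tau_s\}\,ds .$$

Applying (18) to each $\tau_s$ and integrating gives $\sum_k\pi_k(R_k-g)u_i(1,k)\le0$.

For $k\ge2$ we have $R_k\le g$ and $u_i(k,k)\ge u_i(1,k)$. Hence

$$\sum_k\pi_k(R_k-g)u_i(k,k)\le0 .$$

The sum of the left side over $i$ is the principal's normalized payoff minus $g$. This proves the first assertion.

If $K=2$, then $g\ge R_2$ trivially. In general, the principal may try $k$ agents for $k$ periods each and then keep the one with the best average. Letting $\delta\to1$ and then $k\to\infty$ shows that $g\to R_1>R_2$. QED

For two types, Theorem 4 of Banks and Sundaram (1990) says that the myopic retention rule is optimal without reports. By Theorem 6 it remains optimal when the principal may offer any menu of contracts without money.

## 7. Extensions and generalizations

Theorem 1 relies on commitment. In equilibrium the principal knows who is best, and she must occasionally employ someone slightly worse. Whether the loss can stay bounded when reports are cheap talk and she cannot commit is open. We have also shown only that truth-telling is an equilibrium, not that it is the only one.

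The contracts use the distributions $F_i$ and a common discount factor. It would be useful to know whether bounded loss survives when the distribution of types is itself unknown, or when agents are much less patient than the principal. One could also let $n$ grow with $H$. Low types then have almost no chance of being the best, and the cost of giving them something to lose may become the main term.

Finally, Banks and Sundaram raised their question about contracts in a setting where agents also choose effort. Our contracts reward good performance, so they would provide incentives for effort as well. How those incentives interact with the choice of a standard remains to be determined.
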